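# Imbalance, diameter and cuts: the speed of anonymous linear methods over time-varying directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study averaging and convex optimization by anonymous nodes that broadcast over a time-varying directed graph and know their out-degrees. The constant in the rate of subgradient-push can be exponential in the number of nodes, and Nedić and Olshevsky asked how it depends on the graphs in the sequence. We answer the corresponding question for the best deterministic linear method, allowing unlimited memory and arbitrary data-independent weights.

Let $\kappa(G)$ be the ratio of the largest to the smallest node weight that balances $G$. Take any family of strongly connected $m$-node graphs whose largest ratio $\kappa$ is at least $4m$.  Enlarge it by their strongly connected *doubles*, which are $2m$-node graphs that look the same to anonymous nodes. Under arbitrary switching, the optimal time to average with accuracy $\epsilon\le1/(81m^4)$ is $\kappa\ln(1/\epsilon)$, up to factors polynomial in $m$. For graphs with at most $N$ nodes, $N$ large and $\epsilon\le N^{-5}$, the optimal coefficient of $\ln(1/\epsilon)$ is $N^{\Theta(D)}$ under a diameter bound $9\le D\le N/2$. It is $N^{\Theta(N/\sqrt c)}$ when all cuts have at least $c\le N/50$ edges. Push-sum with smaller weights attains both orders. Our methods need a bound on the network size and the length of a connectivity window. They also minimize sums of Lipschitz convex functions at the rate $O(\ln t/\sqrt t)$.

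## I. Introduction

A network of $n$ nodes is to minimize a sum of convex functions, each held by one node. Links are one-way and change with time, as happens when mobile radios transmit at unequal powers. The nodes have no identifiers, but each knows how many others receive its broadcast.

The subgradient-push method of Nedić and Olshevsky [1], built on push-sum [2], solves this problem at the rate $O(\ln t/\sqrt t)$. Its constant contains a factor $1/(\delta(1-\lambda))$, where $\delta$ is the smallest push-sum weight and $\lambda$ is the consensus rate. In [1] this factor is bounded polynomially for regular graphs and exponentially in general. That paper ends by asking how $\delta$ and $\lambda$ depend on the individual graphs, and in particular on their diameters and smallest cuts.

For the original weights, a small diameter is of no help. Following [3], use in round $t$ the undirected star with center $t+1$. The nodes that have not yet been centers share a common weight, which is multiplied by $1/2+1/n$ in every round. Hence $\delta\le(1/2+1/n)^{n-1}$, although every graph has diameter two. One would like to know how much of such a slowdown is due to the algorithm and how much to the network.

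We separate the two for linear methods. On quadratic objectives, this class includes subgradient-push, gradient tracking [4] and push-pull [5] with degree-based weights, along with their momentum variants. We prove three results.

1. Giving every edge the same polynomially small weight yields $\delta\ge(NB)^{-O(D)}$. Here $N\ge n$, and $D$ bounds the diameter of the graphs accumulated over windows of $B$ rounds.
2. A method that chooses its weights after the messages arrive has a constant proportional to the largest *static* imbalance of a window, up to factors polynomial in $N$ and $B$.
3. For *every* strongly connected graph $G$ on $m$ nodes with imbalance at least $4m$, that imbalance is a lower bound, up to a polynomial factor, for all deterministic anonymous linear methods on sequences of doubles of $G$.

The closest lower bound in spirit is that of Olshevsky and Tsitsiklis [6], which is quadratic in $n$ and concerns smooth memoryless rules on an undirected line. Exponential lower bounds for particular iterations appear in [3], [7], [8]. Liang, Huang, Xin and Yuan [9] obtain bounds in terms of a prescribed mixing matrix, whereas our methods choose their own weights. The linear protocol of [10] uses identifiers in place of out-degrees, and its general guarantee remains exponential.

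Linearity matters in our lower bound. History-tree algorithms, which test inputs for equality, reach the exact average in $2n-2$ rounds when every graph is strongly connected [11]; see also [12]. Our second method borrows from [11] the observation that an exchange either distinguishes more nodes or yields a usable linear system. It combines this with weight balancing [13]. Our doubles are graph fibrations [14], a standard tool in impossibility proofs for anonymous networks [15].

Section II describes the methods and states the results. Section III analyzes push-sum with general and with small weights, and Section IV derives the convergence rates. Section V proves the lower bound, Section VI treats diameters and cuts, and Section VII concludes.

**Notation.** Boldface denotes vectors in $\mathbb R^d$, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm. We write $j\to i$ when $i$ hears $j$. Graphs have no loops, and degrees do not count the node itself.

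## II. Problem, Algorithms and Main Results

There are $n\ge2$ nodes. Node $i$ holds a convex function $f_i:\mathbb R^d\to\mathbb R$ whose subgradients have norm at most $L_i$. We set $L=\sum_iL_i$ and assume that $F=\sum_if_i$ has a minimizer $\mathbf z^*$. We also consider *averaging*, in which node $i$ holds a number $x_i$ and must estimate the mean $\bar x$.

In round $t$ the nodes broadcast over a simple directed graph $G(t)$, and node $j$ knows its out-degree $d_j(t)$. The $k$th *window graph* is the multigraph formed by all edges of $G(kB),\dots,G((k+1)B-1)$. We assume that every window graph is strongly connected. Our two methods use $B$ and a bound $N\ge n$.

A strongly connected multigraph $H$ with out-degrees $d_i$ has a positive *balancing vector* $u$, unique up to scale, with
$$d_iu_i=\sum_{j\to i}u_j\qquad\text{for all }i.\tag{1}$$
Indeed, (1) says that $(d_iu_i)$ is stationary for the simple random walk. The *imbalance* of $H$ is
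$$\kappa(H)=\frac{\max_iu_i}{\min_iu_i},$$
a variant of the principal ratio studied in [16].

For a constant sequence $G(t)=G$, the parameter $\delta$ of [1] lies between $1/(n\kappa(G))$ and $n^2/\kappa(G)$. This follows by comparing the push-sum weights with their stationary vector $((d_i+1)u_i)$.

### A. Two methods

Both methods run in stages. Stage $k$ applies a column-stochastic matrix $W(k)$ in the recursion of [1]:
$$\begin{aligned}
\mathbf w_i(k+1)&=\sum_jW_{ij}(k)\mathbf x_j(k),\qquad y(k+1)=W(k)y(k),\\
\mathbf z_i(k+1)&=\mathbf w_i(k+1)/y_i(k+1),\\
\mathbf x_i(k+1)&=\mathbf w_i(k+1)-\alpha(k+1)\mathbf g_i(k+1).
\end{aligned}\tag{2}$$
Here $y_i(0)=1$ and $\mathbf g_i(k+1)\in\partial f_i(\mathbf z_i(k+1))$.

**Lazy push.** Put
$$M=8N^2B,\qquad\gamma=M^{-3}.$$
In each round, node $j$ broadcasts the fraction $\gamma$ of its pair $(\mathbf x_j,y_j)$, keeps the fraction $1-\gamma d_j(t)$, and adds what it receives. A stage is one window, so $W(k)$ is a product of $B$ such updates.

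**Deferred balancing.** Every node carries a label $\ell_i$, initially $1$. A stage lasts $N$ windows and has three steps.

1. During the first window, node $i$ broadcasts $(\ell_i,\mathbf x_i)$ in every round. It stores its total out-degree $d_i$. For each label $a$, it stores the number $m_i(a)$ and the sum $\mathbf s_i(a)$ of the vectors received with that label. Its *record* is $(\ell_i,d_i,m_i(\cdot))$.
2. During the other $N-1$ windows, each node broadcasts the set of records it has seen.
3. If two different records have the same label, each node takes the lexicographic rank of its record as its new label, and $W(k)=I$. Otherwise each label $a$ has a single record $(a,d(a),m(a,\cdot))$. The nodes compute the positive solution of
$$d(a)u(a)=\sum_{a'}m(a,a')u(a'),\qquad\max_ad(a)u(a)=\tfrac12,\tag{3}$$
and set
$$\mathbf w_i=(1-d_iu(\ell_i))\mathbf x_i+\sum_au(a)\mathbf s_i(a).$$

We will see that these matrices are doubly stochastic, so that $y_i\equiv1$. Lazy push stores a constant number of vectors per node. Deferred balancing stores $O(n)$ vectors and up to $n$ records.

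### B. Linear methods

The *view* of a node is everything it can learn about the graphs without using the inputs. Formally, $v_i(0)$ is empty, and $v_i(t+1)$ consists of $v_i(t)$, $d_i(t)$ and the multiset of pairs $(v_j(t),d_j(t))$ over the edges $j\to i$ of $G(t)$.

A *linear method* for averaging keeps a state $\xi_i(t)$ of any finite dimension, which may grow with $t$. The initial state is $x_i$ times a vector common to all nodes, and
$$\begin{aligned}
\xi_i(t+1)&=P\big(v_i(t+1)\big)\xi_i(t)+\sum_{j\to i}Q\big(v_i(t+1),v_j(t),d_j(t)\big)\xi_j(t),\\
z_i(t)&=R\big(v_i(t)\big)\xi_i(t).
\end{aligned}\tag{4}$$
The matrix-valued functions $P,Q,R$ are arbitrary. They may be designed with knowledge of $n$ and of the admissible graphs. We impose no condition on signs, magnitudes or conservation of mass.

Push-sum is linear in this sense, because its denominator is a function of the view. So are both methods above when $\alpha=0$.

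A *double* of a graph $G$ has two nodes $(j,+1)$ and $(j,-1)$, called *twins*, for each node $j$ of $G$. It satisfies two conditions:

- for each edge $j\to i$ of $G$, each twin of $i$ hears exactly one twin of $j$, and there are no other edges;
- each twin of $j$ has out-degree $d_j$.

The disjoint union of two copies of $G$ is one example. The balancing vector of $G$, copied to the twins, satisfies (1) in every double. Thus a strongly connected double has the same imbalance as $G$.

### C. Our results

Let $\bar{\mathbf x}(k)=\frac1n\sum_i\mathbf x_i(k)$ and $X=\sum_i\|\mathbf x_i(0)\|$. We say that (2) *converges with constants* $(\delta,\lambda)$ if the following two bounds hold for all $i$ and all $k\ge1$.

For averaging, with $\alpha=0$ and $|x_j(0)|\le1$,
$$|z_i(k)-\bar x|\le2\sqrt{n/\delta}\,\lambda^k.\tag{5}$$
For optimization, with $\alpha(k)=1/\sqrt k$,
$$F(\tilde{\mathbf z}_i(k))-F(\mathbf z^*)\le\frac{n\|\bar{\mathbf x}(0)-\mathbf z^*\|^2}{2\sqrt k}+\frac{7L\big(X+L(1+\ln k)\big)}{\delta(1-\lambda)\sqrt k},\tag{6}$$
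where $\tilde{\mathbf z}_i(k)$ is the average of $\mathbf z_i(1),\dots,\mathbf z_i(k)$ with weights proportional to $\alpha(1),\dots,\alpha(k)$.

**Theorem 1.** *Suppose that every window graph has diameter at most $D$. Then lazy push, which does not use $D$, converges with*
$$\delta=M^{-3D},\qquad1-\lambda=M^{-3D-4}.$$

**Theorem 2.** *Suppose that every window graph has imbalance at most $\kappa$. Then deferred balancing, which does not use $\kappa$, converges with*
$$\delta=1,\qquad1-\lambda=\frac1{2n^3B\kappa}.$$

The next theorem shows that the dependence on $\kappa$ cannot be improved for any topology.

**Theorem 3.** *Let $G$ be any strongly connected simple graph on $m$ nodes with $\kappa=\kappa(G)\ge4m$, and let $D$ be its diameter. There are an input with $|x_i|\le1$ and a probability distribution on strongly connected doubles of $G$, all of diameter at most $2D+1$, with the following property. If $G(0),G(1),\dots$ are drawn independently from this distribution, then every linear method satisfies*
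$$\mathbb E\max_i|z_i(T)-\bar x|\ \ge\ \frac1{9m^2}\exp\Big(-\frac{4mT}{\kappa}\Big)\qquad\text{for all }T\ge0.$$

The input and the distribution depend only on $G$.

For a class $\mathcal C$ of strongly connected graphs, let $T_\epsilon(\mathcal C)$ be the least $T$ for which some linear method guarantees $\max_i|z_i(T)-\bar x|\le\epsilon$. The guarantee must hold for all inputs in $[-1,1]$ and all sequences of graphs from $\mathcal C$ on a common node set.

**Corollary 1.** *Let $\mathcal G$ be any family of strongly connected simple graphs on $m$ nodes, with $\kappa=\max_{G\in\mathcal G}\kappa(G)\ge4m$. Let $\mathcal C$ consist of these graphs and their strongly connected doubles. For $0<\epsilon\le1/(81m^4)$,*
$$\frac{\kappa}{8m}\ln\frac1\epsilon\ \le\ T_\epsilon(\mathcal C)\ \le\ Cm^4\kappa\ln\frac1\epsilon,$$
*where $C$ is an absolute constant.*

The upper bound also holds when $\kappa<4m$. Such a class therefore admits a polynomial-time linear method exactly when its graphs, taken one at a time, have polynomial imbalance.

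**Corollary 2.** *Let $N$ be sufficiently large and $0<\epsilon\le N^{-5}$.*

*(a) If $9\le D\le N/2$, the class of graphs with at most $N$ nodes and diameter at most $D$ has*
$$T_\epsilon=N^{\Theta(D)}\ln(1/\epsilon).$$

*(b) If $1\le c\le N/50$, the class of graphs with at most $N$ nodes in which every nonempty proper node set has at least $c$ outgoing edges has*
$$T_\epsilon=N^{\Theta(N/\sqrt c)}\ln(1/\epsilon).$$

*The implied constants are absolute, and lazy push attains both orders.*

The upper bounds rest on a variance inequality, together with a potential that keeps the lazy weights away from zero. The lower bound uses a signed measure on doubles under which every linear method gives two particular twins unequal influence. The total variation of this measure exceeds one by only $O(m/\kappa)$, so the error it exposes decays slowly.

## III. Push-Sum with General Weights

For a positive vector $y$, put $\|x\|_y^2=\sum_i\|\mathbf x_i\|^2/y_i$. The first lemma is a weighted form of the variance argument of [17], [18].

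**Lemma 1.** *Let $W$ be column-stochastic. Suppose that $W_{ij}\ge\beta$ whenever $i=j$ or $j\to i$ in some strongly connected graph. If $\sum_iy_i=n$, $\min_iy_i\ge\delta$ and $\sum_i\mathbf x_i=0$, then*
$$\|Wx\|_{Wy}\le(1-\beta\delta/n^2)\|x\|_y.$$

*Proof.* It suffices to treat one coordinate. Put $z_j=x_j/y_j$ and $z_i^+=[Wx]_i/[Wy]_i$. Since $z_i^+$ is the mean of the $z_j$ with weights $W_{ij}y_j$,
$$\|x\|_y^2-\|Wx\|_{Wy}^2=\sum_{i,j}W_{ij}y_j(z_j-z_i^+)^2.$$
For an edge $j\to i$, the terms $(i,j)$ and $(i,i)$ sum to at least $\beta\delta(z_i-z_j)^2/2$.

Let $V=\max_jz_j-\min_jz_j$, and take a simple path from a maximizer to a minimizer. Its edges have distinct heads, so Cauchy–Schwarz bounds the displayed difference below by $\beta\delta V^2/(2n)$. The $y$-weighted mean of $z$ is zero, and so $\|x\|_y^2\le nV^2/4$. Hence the squared norm contracts by the factor $1-2\beta\delta/n^2$. ∎

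We now bound the weights of lazy push. The potential is a small negative power, as in Moser's proof of the Harnack inequality [19]. In one window each node loses very little weight. If some node has a very small weight, then one edge on a short path to it makes up for all of these losses.

**Lemma 2.** *Under the assumptions of Theorem 1, $y_i(k)\ge M^{-3D}$ for all $i$ and $k$.*

*Proof.* Put $\omega=\gamma NB\le1/2$. Every one-round matrix has diagonal entries at least $1-\gamma N$. Therefore
$$W_{ii}\ge1-\omega,\qquad W_{ij}\ge\gamma(1-\omega)\quad\text{if }j\to i\text{ in the window graph}.\tag{7}$$

Let $\theta=1/D$ and $\Phi(y)=\sum_iy_i^{-\theta}$. For $a\ge0$,
$$1-(1+a)^{-\theta}=\theta\int_0^a(1+s)^{-\theta-1}ds\ge\frac\theta4\min\{a,1\}.$$
By (7), any single edge $j\to i$ therefore gives
$$\Phi(Wy)\le(1-\omega)^{-\theta}\Big[\Phi(y)-\frac\theta4\,y_i^{-\theta}\min\Big\{\gamma\frac{y_j}{y_i},1\Big\}\Big].\tag{8}$$

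Let $i_0$ minimize $y_i$. The weights sum to $n$, so there is a path $i_J\to\dots\to i_0$ with $J\le D$ and $y_{i_J}\ge1$. Put $a_l=\log_M(y_{i_l}/y_{i_0})$, and call an index $l<J$ *steep* if
$$a_{l+1}\ge(1+\theta)a_l+1.$$
If no index smaller than $l$ is steep, then
$$a_l\le\frac{(1+\theta)^l-1}{\theta}\le2D.\tag{9}$$

Suppose that a steep index exists, and let $l$ be the first one. Take $i=i_l$ and $j=i_{l+1}$. Then $y_j/y_i\ge M^{1+\theta a_l}$, while (9) gives $\gamma M^{1+\theta a_l}\le1$. Also $y_i^{-\theta}\ge M^{-\theta a_l}\Phi(y)/n$. The term subtracted in (8) is thus at least
$$\frac{\theta\gamma M}{4n}\Phi(y)\ge2\theta\omega\,\Phi(y).$$
Since $(1-\omega)^\theta\ge1-2\theta\omega$, we obtain $\Phi(Wy)\le\Phi(y)$.

If no index is steep, (9) gives $y_{i_0}\ge M^{-2D}$. Then $\Phi(y)\le nM^2$, and $\Phi(Wy)\le2nM^2\le M^3$.

Initially $\Phi=n$. By induction, $\Phi(y(k))\le M^3$ for every $k$, which proves the lemma. ∎

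## IV. Convergence Results for the Two Methods

The passage from consensus to optimization follows [1]. We include it because our matrices are different.

**Lemma 3.** *Suppose that $y_i(k)\ge\delta$ for all $i,k$. Suppose also that every $W(k)$ satisfies the hypothesis of Lemma 1, apart from at most $n-1$ stages in which $W(k)=I$. Then (2) converges with constants $\delta$ and $\lambda=1-\beta\delta/n^2$.*

*Proof.* Let $e_k$ be the $y(k)$-norm of the tuple $(\mathbf x_i(k)-y_i(k)\bar{\mathbf x}(k))_i$. Subtracting the mean in this way is an orthogonal projection for that norm. Lemma 1 gives
$$e_{k+1}\le\lambda_ke_k+\alpha(k+1)L/\sqrt\delta,$$
where $\lambda_k=1$ in the exceptional stages and $\lambda_k=\lambda$ otherwise. Since $\lambda^{n-1}\ge1/2$, the exceptional stages cost a factor of at most two. Taking $\alpha=0$ and using $e_0\le\sqrt n$ proves (5).

Now let $\alpha(k)=1/\sqrt k$. We have
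$$\|\mathbf z_i(k+1)-\bar{\mathbf x}(k)\|\le\frac{e_k}{\sqrt\delta}\le\Delta_k:=\frac2\delta\Big(\lambda^kX+L\sum_{s=1}^k\lambda^{k-s}\alpha(s)\Big).$$
Because $\alpha$ is decreasing,
$$\sum_{k=0}^{K-1}\alpha(k+1)\Delta_k\le\frac{2\big(X+L(1+\ln K)\big)}{\delta(1-\lambda)}.\tag{10}$$

Column-stochasticity gives $\bar{\mathbf x}(k+1)=\bar{\mathbf x}(k)-\frac{\alpha(k+1)}n\sum_j\mathbf g_j(k+1)$. The subgradient inequality and the Lipschitz bounds give, for every $i$,
$$\sum_j\mathbf g_j(k+1)'(\bar{\mathbf x}(k)-\mathbf z^*)\ge F(\mathbf z_i(k+1))-F(\mathbf z^*)-3L\Delta_k.$$
Expanding $\|\bar{\mathbf x}(k+1)-\mathbf z^*\|^2$ and summing over $k$, we find
$$\sum_{k=1}^K\alpha(k)\big(F(\mathbf z_i(k))-F(\mathbf z^*)\big)\le\frac n2\|\bar{\mathbf x}(0)-\mathbf z^*\|^2+\frac{L^2(1+\ln K)}{2n}+3L\sum_{k=0}^{K-1}\alpha(k+1)\Delta_k.$$
Now (6) follows from (10), convexity and $\sum_{k\le K}\alpha(k)\ge\sqrt K$. ∎

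**Proof of Theorem 1.** By Lemma 2 and (7), Lemma 3 applies with $\delta=M^{-3D}$ and $\beta=\gamma/2$. Since $2n^2\le M$, we have $\beta\delta/n^2\ge M^{-3D-4}$. The proof of Lemma 3 remains valid when $\lambda$ is replaced by any larger number below one. ∎

**Proof of Theorem 2.** Each window carries a given record to at least one new node, until all nodes have it. Thus all nodes hold the same set of records in step 3. A relabeling strictly refines the partition by labels, so it happens at most $n-1$ times.

Consider a stage without relabeling, and let $H$ be its first window graph. The nonnegative matrix $(m(a,a')/d(a))$ is irreducible because $H$ is strongly connected. Let $u$ be its Perron vector and $\tau$ its Perron eigenvalue. Then $u_i=u(\ell_i)$ satisfies
$$\sum_{j\to i}u_j=\tau d_iu_i.$$
Summing over $i$ gives $\tau=1$. Hence (3) has a unique positive solution, and it is the balancing vector of $H$.

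The stage matrix has $W_{ii}=1-d_iu_i\ge1/2$. Its entry $W_{ij}$ is $u_j$ times the multiplicity of $j\to i$. The columns sum to one by construction, and the rows sum to one by (1). Since $d_i\le nB$, the normalization in (3) gives $\min_ju_j\ge1/(2nB\kappa)$. Apply Lemma 3 with this value of $\beta$ and with $\delta=1$. ∎

## V. A Lower Bound for Every Topology

Fix $G$ as in Theorem 3, with balancing vector $u$. Let $r$ be a node of maximum weight.

There is a node $b$ of minimum weight with $d_b\ge2$. To see this, note that by (1) a minimum-weight node of out-degree one has a single in-neighbor, also of minimum weight. If all minimum-weight nodes had out-degree one, no edge would enter their set from outside. Strong connectivity would then force $\kappa=1$.

### A. A nearly harmonic bias

Put $\rho=1/(8m)$. For $h\in[0,\rho]^m$ and a node $j$, define $\bar h_j\in[0,\rho]$ by
$$\sum_{i:\,j\to i}\frac{(h_i-\bar h_j)_+}{1+h_i}=\sum_{i:\,j\to i}\frac{(\bar h_j-h_i)_+}{1-h_i}.\tag{11}$$
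The left side minus the right side is continuous and strictly decreasing in $\bar h_j$. It is nonnegative at $0$ and nonpositive at $\rho$. Thus $\bar h_j$ exists, is unique, and depends continuously on $h$.

**Lemma 4.** *There is $h\in[0,\rho]^m$ with $h_b=0$, $h_r=\rho$, and $h_j=\bar h_j$ for $j\ne b,r$. Moreover, $\bar h_r=(1-\eta)\rho$ with $0\le\eta\le2m/\kappa$.*

*Proof.* The first assertion follows from Brouwer's fixed-point theorem.

By (11), $\bar h_j$ is a weighted average of the values $h_i$ at the out-neighbors of $j$. Each weight is proportional to $1/(1+h_i)$ or $1/(1-h_i)$. These averages define an irreducible Markov chain on $G$. Its transition probabilities are within a factor $\vartheta=(1+\rho)/(1-\rho)$ of those of the simple random walk.

For this chain, $h_j/\rho$ is the probability of reaching $r$ before $b$ from $j$. Hence $\eta$ is the probability that an excursion from $r$ visits $b$. It is at most the expected number of such visits, which is $\pi_b/\pi_r$, where $\pi$ is the stationary distribution.

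The Markov chain tree theorem [20] states that $\pi_i$ is proportional to a sum over spanning trees directed toward $i$, in which each tree contributes the product of its $m-1$ transition probabilities. Comparison with the simple random walk gives
$$\frac{\pi_b}{\pi_r}\le\vartheta^{2(m-1)}\frac{d_bu_b}{d_ru_r}\le e^{1/2}\frac m\kappa.\qquad∎$$

### B. A signed measure on doubles

A double is specified by maps $\sigma_{ji}:\{\pm1\}\to\{\pm1\}$, one for each edge $j\to i$. The node $(i,s)$ hears $(j,\sigma_{ji}(s))$. The out-degree condition at $j$ says that, among the maps on the edges leaving $j$, the constants $+1$ and $-1$ occur equally often. We call such a collection of maps a *pattern at $j$*. Negating every map in a pattern gives another pattern.

Let $\nu_a$ be the probability distribution on $\{\pm1\}$ with mean $a$. For a signed measure $\mu$ on a finite set, $\|\mu\|$ denotes the sum of the absolute values of its masses.

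**Lemma 5.** *There is a signed measure $\mu$ of total mass one, supported on strongly connected doubles of diameter at most $2D+1$, such that $\|\mu\|\le e^{4m/\kappa}$ and*
$$\int\sum_s\nu_{h_i}(s)\,\varphi(\sigma_{ji}(s))\,d\mu=\sum_s\nu_{h_j}(s)\,\varphi(s)\tag{12}$$
*for every edge $j\to i$ and every function $\varphi$ on $\{\pm1\}$.*

*Proof.* We take $\mu$ to be a product of measures $\mu_j$ on patterns, each of total mass one. Every function on $\{\pm1\}$ is affine, so it suffices to verify (12) for $\varphi(s)=s$.

For $j\ne b$ and each out-neighbor $i$ of $j$, put
$$p_i^-=\frac{(h_i-\bar h_j)_+}{1+h_i},\qquad p_i^+=\frac{(\bar h_j-h_i)_+}{1-h_i}.$$
By (11), these two lists have the same sum $S$, and $S\le m\rho<1$. Define a random pattern as follows. With probability $1-S$, every map is the identity. If $S>0$, then with probability $p_i^-p_l^+/S$ we set $\sigma_{ji}\equiv-1$ and $\sigma_{jl}\equiv+1$, leaving the other maps equal to the identity. Here $i\ne l$, because $p_i^-p_i^+=0$.

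If $s$ has law $\nu_{h_i}$, the mean of $\sigma_{ji}(s)$ is
$$h_i-p_i^-(1+h_i)+p_i^+(1-h_i)=\bar h_j.$$
For $j\ne b,r$, let $\mu_j$ be the law of this pattern. Then (12) holds by Lemma 4.

At $r$, put $A=1/(1-\eta)$. Give the random pattern the weight $(1+A)/2$ and its negation the weight $(1-A)/2$. The resulting mean is $A\bar h_r=h_r$. Since $\eta\le1/2$,
$$\|\mu_r\|\le A\le e^{2\eta}\le e^{4m/\kappa}.$$
This is the only factor that is not a probability measure.

At $b$, fix a pattern with one constant $+1$, one constant $-1$ and identities elsewhere. Take this pattern or its negation with equal probability. The mean on every edge is $0=h_b$.

It remains to bound the diameter. From any node of a double in the support, try to follow a shortest path of $G$ toward $b$. If the current node has no edge over the next edge of that path, the out-degree condition gives it edges to both twins of another out-neighbor. Each twin of $b$ also has such a pair of edges. Within $D+1$ steps we therefore reach both twins of some node $j$.

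Finally, every node of the double is reachable in at most $D$ steps from one of the twins of $j$. To find the path, trace a shortest path of $G$ backward, using the fact that each node has an in-edge over every corresponding in-edge of $G$. ∎

**Proof of Theorem 3.** By induction on $t$, in any sequence of doubles the view of $(j,s)$ equals the view of $j$ in the constant sequence $G$. Consequently the coefficients in (4) do not depend on which doubles occur, and
$$\xi_{(i,s)}(t+1)=P_i(t)\,\xi_{(i,s)}(t)+\sum_{j\to i}Q_{ij}(t)\,\xi_{(j,\sigma^t_{ji}(s))}(t).\tag{13}$$
Here $\sigma^t$ describes $G(t)$, and the sum runs over edges of $G$.

Choose the input
$$x_{(r,-1)}=1,\qquad x_{(r,+1)}=-\frac{1-\rho}{1+\rho},$$
with all other entries zero. Its mean is $\bar x=1/(m(8m+1))\ge1/(9m^2)$. Define
$$\Xi_i(t)=\int\sum_s\nu_{h_i}(s)\,\xi_{(i,s)}(t)\,d\mu^{\otimes t}.$$
Our choice of input gives $\Xi_i(0)=0$ for every $i$.

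The states at time $t$ do not depend on $G(t)$. Integrating (13) over $G(t)$ first and using (12), we obtain
$$\Xi_i(t+1)=P_i(t)\Xi_i(t)+\sum_{j\to i}Q_{ij}(t)\Xi_j(t).$$
Thus $\Xi_i(t)=0$ for all $i$ and $t$. The twins of $r$ apply the same output matrix, so
$$\bar x=\int\sum_s\nu_{h_r}(s)\big(\bar x-z_{(r,s)}(T)\big)\,d\mu^{\otimes T}\le\|\mu\|^T\,\mathbb E\max_i|z_i(T)-\bar x|.$$
In the expectation, the graphs are independent with law $|\mu|/\|\mu\|$. Lemma 5 completes the proof. ∎

**Remark 1.** The same error bound holds if every node of the doubles is replaced by $q$ clones with equal inputs, and every edge by all $q^2$ edges between the corresponding clones. Views still depend only on time and on the underlying node of $G$. Clones keep equal states, so (13) remains valid with a factor $q$ absorbed into $Q_{ij}(t)$.

**Remark 2.** Lower bounds on $T_\epsilon$ extend to differentiable methods by linearization, as in [6]. Replace the initialization, update and output in (4) by differentiable maps. Require the update to be symmetric in messages whose senders have the same view and degree.

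At the input $x=0$, all states are functions of views. By the chain rule and this symmetry, the derivative at $x=0$ is a linear method. A guarantee $|z_i(T)-\bar x|\le\epsilon\|x\|_\infty$ for all $x$ near zero passes to this derivative. In particular, the bounds apply to relative-error guarantees for such optimization methods on $f_i(z)=(z-x_i)^2/2$.

## VI. Families of Graphs, Diameters and Cuts

For $B=1$ and $n\le N$, Theorem 2 and (5) show that deferred balancing reaches accuracy $\epsilon$ in
$$O\big(N^4\kappa\ln(N/\epsilon)\big)\tag{14}$$
rounds. In the other direction, Theorem 3 shows that on doubles of an $m$-node graph $G$ with $\kappa(G)\ge4m$, accuracy $\epsilon\le1/(81m^4)$ requires
$$T\ge\frac{\kappa(G)}{4m}\ln\frac1{9m^2\epsilon}\ge\frac{\kappa(G)}{8m}\ln\frac1\epsilon.\tag{15}$$

**Proof of Corollary 1.** Apply (14) with $N=2m$, and apply (15) to a member of $\mathcal G$ with the largest imbalance. ∎

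For Corollary 2 we use a variant of the familiar graphs with exponentially large hitting times; compare [16]. Given $1\le a<a'\le m$, let $G_{m,a,a'}$ have the nodes $1,\dots,m$ and the following edges:

- $j\to j+1$ for every $j<m$;
- $j\to i$ for every $i<j$;
- all edges within $\{1,\dots,a\}$ and within $\{a',\dots,m\}$.

Its diameter is at most $a'-a+2$. Its out-degrees are at least $a-1$, and its in-degrees are at least $m-a'$.

For $a\le j<a'$, the only edge leaving $\{1,\dots,j\}$ is $j\to j+1$. Summing (1) over this set gives $u_j=j\sum_{l>j}u_l\ge au_{j+1}$. Therefore
$$\kappa(G_{m,a,a'})\ge a^{a'-a}.\tag{16}$$

**Proof of Corollary 2.** In both parts we will have $m\le N/2$, so $N^{-5}\le1/(81m^4)$ for large $N$.

(a) Theorem 1 and (5) give the upper bound $N^{O(D)}\ln(1/\epsilon)$ for lazy push. For the lower bound take
$$m=\lfloor N/2\rfloor,\qquad a=\lceil m/2\rceil,\qquad a'=a+\lfloor(D-5)/2\rfloor.$$
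The doubles in Theorem 3 have diameter at most $2(a'-a+2)+1\le D$. By (16), the imbalance is at least $(N/5)^{\lfloor(D-5)/2\rfloor}$. The exponent is at least two, so for large $N$ the bound (15) applies and gives $N^{\Omega(D)}\ln(1/\epsilon)$.

(b) Let $V_0,\dots,V_J$ be the distance layers from any node of a graph in the class. Every edge leaving $V_0\cup\dots\cup V_l$ goes from $V_l$ to $V_{l+1}$. For $l<J$ we thus have $|V_l||V_{l+1}|\ge c$, and so $|V_l|+|V_{l+1}|\ge2\sqrt c$. Summing over $l$ gives $J\le N/\sqrt c$. The upper bound now follows from Theorem 1.

For the lower bound put
$$q=\lceil\sqrt{3c}\,\rceil,\qquad m=\lfloor N/(2q)\rfloor,\qquad a=\lceil m/3\rceil+1,\qquad a'=m-\lceil m/3\rceil.$$
Since $6q^2\le48c\le N$, we have $m\ge3q$. All in-degrees and out-degrees of $G_{m,a,a'}$, and hence of its doubles, are at least $q$. Replace each node of the doubles in Theorem 3 by a group of $q$ clones. The resulting graphs have at most $N$ nodes.

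To bound their cuts, fix a source node and a different target node. Choose $q$ groups that hear the source and $q$ groups that the target hears, and pair them. Construct a flow in three parts:

1. Send one unit on each of the $q^2$ edges from the source to its chosen groups.
2. Carry the $q$ units in each such group to its partner along a simple path of the double, spreading them evenly over the cloned edges.
3. Send one unit on each of the $q^2$ edges from the partner groups to the target.

Each part puts a load of at most one on any edge, and the flow has value $q^2$. Every cut therefore has at least $q^2/3\ge c$ outgoing edges.

Finally, $m=\Theta(N/\sqrt c)=\Omega(\sqrt N)$, and (16) gives
$$\kappa\ge(m/3)^{m/3-3}=N^{\Omega(N/\sqrt c)}.$$
Remark 1 and (15) complete the proof. ∎

## VII. Conclusions

For any family of strongly connected graphs taken together with its doubles, the largest static imbalance determines the optimal speed of anonymous linear averaging, up to polynomial factors. The static imbalance identified in [1] is therefore a limit on the whole class of methods. The further exponential loss that switching can cause in push-sum is avoidable. When only diameters or smallest cuts are known, reducing the push-sum weights already gives exponents of the optimal order.

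The results have definite limits. Corollary 1 leaves a gap of order $m^5$, and both methods use $N$ and $B$. The lower bound concerns averaging and quadratic objectives, so it does not show that (6) is optimal for Lipschitz objectives. It does not cover methods with identifiers, private randomness or discontinuous tests on the inputs.

Two questions remain open here. The first is whether the bound of Theorem 2 can be attained with a constant number of stored vectors. The second arises because our hard networks change over time, although their views are those of a fixed graph. We do not know whether anonymous linear methods can average in polynomial time on every fixed strongly connected graph.
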